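\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\mun}{\mu^{\otimes n}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\sign}{sign}

\title{Detecting Low-Degree Truncation via the Fourth Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

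\begin{document}
\maketitle

\begin{abstract}
Suppose that samples come either from a known distribution $\cP$ over $\R^n$, or from $\cP$ conditioned on an unknown degree-$d$ polynomial inequality that discards at least an $\eps$ fraction of the mass. De, Li, Nadimpalli and Servedio (STOC 2024) showed that for constant $d$ the two cases can be told apart efficiently with $O(n^{d/2}/\eps^2)$ samples, provided that $\cP$ is a hypercontractive i.i.d.\ product distribution and the surviving mass is not too small. They also showed that the dependence on $n$ is optimal. We give short, elementary proofs of both results.
\begin{itemize}
\item We obtain the same sample and time bounds from a small modification of their test. The analysis allows any positive surviving mass. The sample bound needs no product structure, only a dimension-free comparison between the $L^4$ and $L^2$ norms of polynomials of degree at most $d$ under $\cP$.
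\item We prove the $\Omega(n^{d/2})$ lower bound for the uniform distribution on $\cube$, using truncations that retain exactly half of the cube.
\end{itemize}
The main step is a fourth-moment bound for the inner product of two sample means, which removes the need to bound the variance of the test statistic under truncation.
\end{abstract}

\section{Introduction}

A data set is \emph{truncated} if observations outside some region never reach the analyst. Estimating parameters from such data is a classical task in statistics, and efficient high-dimensional algorithms for it have been studied intensively since the work of Daskalakis, Gouleakis, Tzamos and Zampetakis~\cite{DGTZ18}. This paper concerns the question that comes before estimation: given a known background distribution, how many samples does it take to notice that some of it is missing?

\medskip
\noindent\textbf{Prior Work: Low-Degree Truncation.}
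A degree-$d$ \emph{polynomial threshold function} (PTF) has the form $f(x)=\mathbf 1\{p(x)\ge0\}$ with $\deg p\le d$. For a background distribution $\cP$, write $\vol(f)$ for the $\cP$-probability that $f=1$, and $\cP|_f$ for $\cP$ conditioned on that event. De, Li, Nadimpalli and Servedio~\cite{DLNS24} proved that, for constant $d$ and a hypercontractive product distribution $\cP=\mun$, an efficient test distinguishes $\cP$ from $\cP|_f$ with $O(n^{d/2}/\eps^2)$ samples whenever
\begin{equation}\label{eq:old-range}
2^{-n^{1/(4d+2)}}\le\vol(f)\le1-\eps .
\end{equation}
They also proved that $\Omega(n^{d/2})$ samples are necessary over the Boolean cube.

Their test is simple, but its analysis requires a delicate bound on the variance of the test statistic under $\cP|_f$. That bound uses level-$k$ inequalities and two lemmas on products of orthogonal polynomials, with separate arguments for large and small volumes.

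\medskip
\noindent\textbf{This Work: Doing Without the Variance Bound.}
We show that after a small change to the test, no such bound is needed. The resulting proof consists of two short lemmas, and uses only the inequalities of Markov, H\"older and Paley--Zygmund. The product structure and the lower bound in~\eqref{eq:old-range} served to control the variance, so these hypotheses disappear as well.

\subsection{Our Results}

\noindent\textbf{The Algorithm.}
Our main result contains the algorithmic theorem of~\cite{DLNS24}. Theorem~\ref{thm:ub} is the formal statement, and Remark~\ref{rem:compare} compares the parameters.

\begin{theorem}[Upper bound, informal]\label{thm:ub-informal}
Fix constants $d$ and $C$. Let $\cP$ be a known distribution over $\R^n$ under which $\|p\|_4\le C^d\|p\|_2<\infty$ for all polynomials $p$ of degree at most $d$. Given an orthonormal basis for these polynomials, an efficient algorithm distinguishes $\cP$ from $\cP|_f$ using $O(n^{d/2}/\eps^2)$ samples, for every unknown degree-$d$ PTF $f$ with $0<\vol(f)\le1-\eps$.
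\end{theorem}

\noindent\textbf{The Lower Bound.}
We also shorten the proof that the exponent $d/2$ is optimal. The formal statement is Theorem~\ref{thm:lb}.

\begin{theorem}[Lower bound, informal]\label{thm:lb-informal}
Fix a constant $d$, and let $\cU$ be uniform over $\cube$. Distinguishing $\cU$ from $\cU|_f$, for an unknown degree-$d$ PTF $f$ of volume exactly $1/2$, requires $\Omega(n^{d/2})$ samples.
\end{theorem}

\subsection{Techniques}

\subsubsection{Overview of Theorem~\ref{thm:ub-informal}}

As in~\cite{DLNS24}, each sample is mapped to a feature vector of $m=O(n^d)$ orthonormal polynomials. The statistic $\bm M$ is the inner product of two independent averages of $T$ feature vectors. Its expectation is $|\theta|^2$, where $\theta$ is the mean of the (centered) features, and truncation forces $|\theta|=\Omega(\eps)$.

We reject when $|\bm M|$ is large. With this rule, large fluctuations under truncation are harmless, and it is enough to show that $\bm M$ is not concentrated near zero. This idea is due to Diakonikolas, Kane and Pensia~\cite{DKP23}, who carry it out for Gaussian and log-concave data using the Carbery--Wright inequality. That tool is unavailable here, since truncated feature vectors need not be log-concave and may be discrete.

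Our substitute, Lemma~\ref{lem:anti}, holds for any distribution of feature vectors, provided that none of them is longer than $T|\theta|$. Under this condition,
\[
\E[\bm M^4]\le225\,\E[\bm M^2]^2,
\]
so $|\bm M|\ge|\theta|^2/2$ with constant probability, whatever the variance may be. We enforce the condition by replacing overly long feature vectors with zero before centering them. Under $\cP$ this rarely happens. Under $\cP|_f$ it may happen to every sample, but the lower bound on $|\theta|$ survives: its proof uses only the sign pattern of $p$ and its $L^1(\cP)$ norm, and setting $p$ to zero on a rare event reverses no sign and barely changes the norm.

\subsubsection{Overview of Theorem~\ref{thm:lb-informal}}

We keep the strategy of~\cite{DLNS24}, which is to truncate by a polynomial with Gaussian coefficients and compare its values at random points with independent Gaussians. We use only monomials that change sign when the first half of the coordinates is negated. The PTF is then exactly balanced, and a truncated sample is obtained by reflecting a uniform one. This removes the concentration argument for the volume and the ``shadow sample'' reduction of~\cite{DLNS24}. Averaging the Gaussian comparison over the points also removes their concentration argument for the Gram matrix.

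\subsection{Related Work}

The closest works are~\cite{DLNS24} and~\cite{DKP23}, from which we take the feature expansion, the statistic and the two-sided rule. The proof in~\cite{DLNS24} is the only earlier proof of the $O(n^{d/2}/\eps^2)$ bound that we know of. It followed work of De, Nadimpalli and Servedio~\cite{DNS23} on convex truncations of a Gaussian. Lee, Mehrotra and Zampetakis~\cite{LMZ26} have since treated non-product distributions and more general truncation sets, by learning from positive samples. Their efficient learner assumes a lower bound on the surviving mass and uses $n^{O(k)}$ samples, where $k$ is the degree of a polynomial approximating the set. The papers~\cite{CGWY25,WOG26} study a different problem, that of testing the mean when a small part of the distribution may be missing. Canonne, Chen, Kamath, Levi and Waingarten~\cite{CCKLW21} test the mean of a distribution on the cube against the uniform distribution with no assumption on its covariance, using a more involved algorithm.

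Several other ingredients have precedents. Correlating a PTF with its defining polynomial goes back to Gotsman and Linial~\cite{GL94}. Removing points with long polynomial feature vectors is standard in robust statistics; see, e.g.,~\cite{DKS18}. Lemma~\ref{lem:anti} is an application of the fourth moment method~\cite{Ber97}, and its moment estimate is in the spirit of Rosenthal-type inequalities for U-statistics~\cite{GLZ00}. Reflection is a familiar way to sample from an origin-centered halfspace; compare the halfspace lower bound of~\cite{DNS23}. None of these results is used as a black box.

\section{Preliminaries}

Random variables are written in boldface. Norms $\|\cdot\|_q$ of functions on $\R^n$ are taken in $L^q(\cP)$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, so that for matrices it is the Frobenius norm. Note that $|A\otimes B|=|A|\,|B|$. If $\bm z,\bm z'$ are i.i.d.\ bounded random vectors, then $\ip{\bm z}{\bm z'}^k=\ip{\bm z^{\otimes k}}{(\bm z')^{\otimes k}}$, and independence gives
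\begin{equation}\label{eq:tensor}
\E\big[\ip{\bm z}{\bm z'}^k\big]=\big|\E[\bm z^{\otimes k}]\big|^2 .
\end{equation}
We use the Paley--Zygmund inequality in the following form: if $\bm Z\ge0$ and $0<\E[\bm Z^2]<\infty$, then $\Pr[\bm Z\ge\frac14\E[\bm Z]]\ge\frac9{16}\,\E[\bm Z]^2/\E[\bm Z^2]$.

\subsection{Hypercontractivity}

\begin{definition}\label{def:hyp}
A distribution $\cP$ over $\R^n$ is \emph{$(d,C)$-hypercontractive} if $\|p\|_4\le C^d\|p\|_2<\infty$ for every polynomial $p$ of degree at most $d$. Here $C\ge1$.
\end{definition}

The hypothesis of~\cite{DLNS24} is that $\cP=\mun$ and $\|p\|_q\le C_q(\mu)^{\deg p}\|p\|_2$ for all polynomials $p$ and all $q\ge2$, where $C_q(\mu)=O(\sqrt q)$ is independent of $n$. Its case $q=4$ gives Definition~\ref{def:hyp} with $C=C_4(\mu)$.

We need only one consequence of the definition. H\"older's inequality gives $\|p\|_2^3\le\|p\|_1\|p\|_4^2$, so every $p$ of degree at most $d$ satisfies
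\begin{equation}\label{eq:L1}
\|p\|_1\ge\kappa\|p\|_2,\qquad\text{where }\kappa:=C^{-2d}.
\end{equation}

\subsection{Polynomial Features}\label{sec:features}

Fix an orthonormal basis $\chi_1\equiv1,\chi_2,\dots,\chi_m$ for the polynomials of degree at most $d$, viewed as a subspace of $L^2(\cP)$. Thus $m\le\binom{n+d}{d}=O_d(n^d)$. Put $\Phi:=(\chi_1,\dots,\chi_m)$ and $e_1:=(1,0,\dots,0)$. By orthonormality,
\[
\E_\cP[\Phi]=e_1,\qquad \E_\cP\big[|\Phi|^2\big]=m,\qquad \|\ip w\Phi\|_2=|w|\quad\text{for all }w\in\R^m .
\]
As in~\cite{DLNS24}, the algorithm knows the basis. When $\cP=\mun$, we take the products $\prod_i\phi_{\alpha_i}(x_i)$ with $\sum_i\alpha_i\le d$, where $\phi_0\equiv1,\phi_1,\dots$ are the orthonormal polynomials of $\mu$ (a finite list if $\mu$ has finite support). Each product has at most $d$ nonconstant factors, so $\Phi(x)$ can be evaluated in $O_d(n^d)$ arithmetic operations. For general $\cP$, it can be evaluated from the coefficients of the basis in $O_d(n^{2d})$ operations.

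\section{An $O(n^{d/2})$-Sample Test for PTFs of Any Positive Volume}

\begin{theorem}\label{thm:ub}
Let $0<\eps<1$ and let $\cP$ be $(d,C)$-hypercontractive. Algorithm~\ref{alg:test} draws
\[
O\big(C^{4d}\sqrt m/\eps^2\big)=O_{d,C}\big(n^{d/2}/\eps^2\big)
\]
independent samples from an unknown distribution $\cD$. It spends one evaluation of $\Phi$ and $O(m)$ further arithmetic operations per sample, and it satisfies the following.
\begin{enumerate}
\item When $\cD=\cP$, it answers ``un-truncated'' with probability at least $9/10$.
\item When $\cD=\cP|_f$ for a degree-$d$ PTF $f$ with $0<\vol(f)\le1-\eps$, it answers ``truncated'' with probability at least $9/10$.
\end{enumerate}
\end{theorem}

\begin{algorithm}[ht]
\caption{The clipped two-sided test. Constants are not optimized.}\label{alg:test}
\smallskip
\textbf{Input:} Sample access to $\cD$, the map $\Phi$, and the parameters $\eps$ and $\kappa=C^{-2d}$.
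\begin{enumerate}
\item Set $\eta:=\kappa\eps/22$ and $T:=\lceil\sqrt m/\eta^2\rceil$. Define
\[
G:=\{x:|\Phi(x)|\le T\eta\}\qquad\text{and}\qquad\Psi(x):=\mathbf 1_G(x)\,\Phi(x)-e_1 .
\]
\item In each of $1000$ rounds, draw fresh samples $\bm x^{(1)},\dots,\bm x^{(T)},\bm y^{(1)},\dots,\bm y^{(T)}\sim\cD$ and compute
\[
\bm M:=\Big\langle\frac1T\sum_{i=1}^T\Psi(\bm x^{(i)}),\ \frac1T\sum_{i=1}^T\Psi(\bm y^{(i)})\Big\rangle .
\]
\item Answer ``truncated'' if $|\bm M|\ge200\eta^2$ in some round, and ``un-truncated'' otherwise.
\end{enumerate}
\end{algorithm}

\begin{remark}\label{rem:compare}
For $\cP=\mun$ the cost is $O_d(n^d)$ per sample, as in~\cite{DLNS24}. Since $\dtv(\cP,\cP|_f)=1-\vol(f)$, the second item covers every degree-$d$ PTF truncation at distance at least $\eps$ from $\cP$. The formal sample bound in~\cite{DLNS24} is of order
\[
n^{d/2}\big/\min\big\{1,\ \eps/(1-\eps),\ c(\mu)^{\Theta(d)}/(1-\eps)\big\}^2
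\]
for a constant $c(\mu)>0$. This minimum is at most $2\eps$. So for fixed $d$ and $\mu$, Theorem~\ref{thm:ub} gives their bound for every $\eps\in(0,1)$. Algorithm~\ref{alg:test} differs from their test in the clipping, the two-sided threshold and the constant number of repetitions.
\end{remark}

\subsection{Useful Preliminaries}

The first lemma concerns arbitrary bounded random vectors, and involves neither polynomials nor truncation.

\begin{lemma}\label{lem:anti}
Let $\bm z$ be a random vector in $\R^m$ with mean $\theta\ne0$, and suppose that $|\bm z|\le T|\theta|$ almost surely. Let $\bm X$ and $\bm Y$ be independent, each the average of $T$ independent copies of $\bm z$. Then $\bm M:=\ip{\bm X}{\bm Y}$ satisfies
\[
\Pr\big[\,|\bm M|\ge|\theta|^2/2\,\big]\ge1/400 .
\]
\end{lemma}

\begin{proof}
Let $\sigma:=\E[\bm M^2]^{1/2}$, so that $\sigma\ge\E[\bm M]=|\theta|^2$. Put $K_j:=T^{1-j}\,\E[\bm z^{\otimes j}]$. We first show that
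\begin{equation}\label{eq:Kj}
|K_j|^2\le\sigma^j\qquad\text{for }j=1,2,3,4.
\end{equation}
For $j=1$ this is $|\theta|^2\le\sigma$. For $j=2$, we have $\E[\bm X^{\otimes2}]=K_2+(1-\frac1T)\theta^{\otimes2}$. Both summands are positive semidefinite, so their inner product is nonnegative. Hence $|K_2|^2\le|\E[\bm X^{\otimes2}]|^2=\sigma^2$ by~\eqref{eq:tensor}. For $j=3,4$, let $\bm z'$ be an independent copy of $\bm z$ and put $\bm a:=\ip{\bm z}{\bm z'}/T^2$. Then $|\bm a|\le|\theta|^2\le\sigma$, and~\eqref{eq:tensor} gives
\[
|K_j|^2=T^2\,\E[\bm a^j]\le\sigma^{j-2}\,T^2\,\E[\bm a^2]=\sigma^{j-2}|K_2|^2\le\sigma^j .
\]

Now write $\bm X=\frac1T\sum_i\bm z_i$ and expand
\[
\E[\bm X^{\otimes4}]=T^{-4}\sum_{i_1,i_2,i_3,i_4}\E[\bm z_{i_1}\otimes\bm z_{i_2}\otimes\bm z_{i_3}\otimes\bm z_{i_4}].
\]
Group the terms by the partition of $\{1,2,3,4\}$ that records which indices are equal. A partition with block sizes $j_1,\dots,j_r$ accounts for at most $T^r$ terms. By independence, each of them equals $\E[\bm z^{\otimes j_1}]\otimes\dots\otimes\E[\bm z^{\otimes j_r}]$, up to a permutation of the four tensor positions. Since $j_1+\dots+j_r=4$, the contribution of this partition has norm at most
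\[
T^{r-4}\prod_{\ell=1}^r\big|\E[\bm z^{\otimes j_\ell}]\big|=\prod_{\ell=1}^r|K_{j_\ell}|\le\sigma^2,
\]
by~\eqref{eq:Kj}. There are $15$ partitions, so~\eqref{eq:tensor} gives $\E[\bm M^4]=|\E[\bm X^{\otimes4}]|^2\le225\sigma^4$. By the Paley--Zygmund inequality applied to $\bm M^2$, we have $|\bm M|\ge\sigma/2\ge|\theta|^2/2$ with probability at least $\frac9{16}\cdot\frac1{225}=\frac1{400}$.
\end{proof}

The second lemma says that the mean of the clipped features separates the two cases.

\begin{lemma}\label{lem:means}
Let $\cP$ be $(d,C)$-hypercontractive, and let $\eta$ and $\Psi$ be as in Algorithm~\ref{alg:test}.
\begin{enumerate}
\item[(a)] We have $|\E_\cP[\Psi]|\le\eta$, and the covariance matrix of $\Psi$ under $\cP$ has all its eigenvalues in $[0,1]$.
\item[(b)] If $\cD=\cP|_f$ for a degree-$d$ PTF $f$ with $0<\vol(f)\le1-\eps$, then $|\E_\cD[\Psi]|\ge20\eta$.
\end{enumerate}
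\end{lemma}

\begin{proof}
By Markov's inequality, $\cP(G^c)\le m/(T\eta)^2\le\eta^2$. For a unit vector $w\in\R^m$, put $p:=\ip w\Phi$ and $q:=p\,\mathbf 1_G$. Then $\|p\|_2=1$ and $\E_\cP[p]=\ip w{e_1}$. The definition of $\Psi$ and Cauchy--Schwarz give, respectively,
\begin{equation}\label{eq:clip}
\ip w\Psi=q-\E_\cP[p]\qquad\text{and}\qquad\|p-q\|_1\le\cP(G^c)^{1/2}\le\eta .
\end{equation}
So under $\cP$, the function $\ip w\Psi$ has mean at most $\eta$ in absolute value, and variance at most $\|q\|_2^2\le1$. As $w$ was arbitrary, this proves (a).

For (b), write $f=\mathbf 1\{p\ge0\}$ and $v:=\vol(f)$. Since $v<1$, the polynomial $p$ is nonzero in $L^2(\cP)$. After rescaling, $p=\ip w\Phi$ almost surely for some unit vector $w$. Let $q=p\,\mathbf 1_G$ as above, and write $q=q_+-q_-$ for its positive and negative parts. Since $q\ge0$ where $f=1$ and $q\le0$ where $f=0$, we have $fq=q_+$. Thus $\E_\cD[q]=\E_\cP[q_+]/v$, and
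\[
\E_\cD[q]-\E_\cP[q]=\frac{1-v}{v}\,\E_\cP[q_+]+\E_\cP[q_-]\ge\eps\|q\|_1\ge\eps(\kappa-\eta),
\]
where the last step uses~\eqref{eq:L1} and~\eqref{eq:clip}. Using~\eqref{eq:clip} again, together with $\kappa\eps=22\eta$, we conclude that
\[
|\E_\cD[\Psi]|\ge\ip w{\E_\cD[\Psi]}=\E_\cD[q]-\E_\cP[p]\ge\eps(\kappa-\eta)-\eta\ge20\eta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}

The algorithm draws $2000\,T=O(C^{4d}\sqrt m/\eps^2)$ samples. For each one it evaluates $\Phi$, computes a squared norm and updates a sum in $\R^m$, which gives the stated cost. Let $\theta:=\E_\cD[\Psi]$.

\paragraph{Case 1: $\cD=\cP$.}
Let $\Sigma$ be the covariance matrix of $\Psi$. An average of $T$ independent copies of $\Psi$ has second moment matrix $\theta^{\otimes2}+\Sigma/T$. By~\eqref{eq:tensor} and Lemma~\ref{lem:means}(a),
\[
\E[\bm M^2]^{1/2}=\big|\theta^{\otimes2}+\Sigma/T\big|\le\eta^2+\sqrt m/T\le2\eta^2 .
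\]
By Markov's inequality applied to $\bm M^2$, a given round has $|\bm M|\ge200\eta^2$ with probability at most $10^{-4}$. A union bound over the rounds shows that the algorithm errs with probability at most $1/10$.

\paragraph{Case 2: $\cD=\cP|_f$.}
On $G$, the vector $\Psi$ is $\Phi$ with its first coordinate set to zero, so $|\Psi|\le T\eta$. Off $G$, we have $|\Psi|=1\le T\eta$. Lemma~\ref{lem:means}(b) gives $|\theta|\ge20\eta$, so $|\Psi|\le T|\theta|$ everywhere and Lemma~\ref{lem:anti} applies. Each round therefore has $|\bm M|\ge|\theta|^2/2\ge200\eta^2$ with probability at least $1/400$. The rounds are independent, so the algorithm errs with probability at most $(1-1/400)^{1000}\le e^{-5/2}<1/10$. \qed

\section{An $\Omega(n^{d/2})$-Sample Lower Bound for Balanced PTFs}

In this section the background distribution is the uniform distribution $\cU$ over $\cube$.

\begin{theorem}\label{thm:lb}
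Let $d\ge1$ and $n\ge2d$. Suppose that an algorithm using $T$ samples answers ``un-truncated'' with probability at least $2/3$ on $\cU$, and answers ``truncated'' with probability at least $2/3$ on $\cU|_f$ for every degree-$d$ PTF $f$ with $\vol(f)=1/2$. Then
\[
T\ge\frac{\sqrt N}{3}=\Omega_d(n^{d/2}),\qquad\text{where }N:=\lfloor n/2\rfloor\binom{\lceil n/2\rceil}{d-1}.
\]
\end{theorem}

\subsection{Useful Preliminaries}

We need a standard comparison between Gaussians; see~\cite{DMR18} for two-sided estimates. We include its short proof.

\begin{lemma}\label{lem:gauss}
Every positive semidefinite matrix $\Sigma$ satisfies $\dtv(\mathcal N(0,I),\mathcal N(0,\Sigma))\le|\Sigma-I|$.
\end{lemma}

\begin{proof}
If $\Sigma$ is singular, the right side is at least $1$. Otherwise, rotate so that $\Sigma$ is diagonal with entries $\lambda_i>0$. Let $g,h$ be the two densities and put $\rho:=\int\sqrt{gh}$. Integrating one coordinate at a time gives $\rho^2=\prod_i2\sqrt{\lambda_i}/(1+\lambda_i)$, and each factor lies in $[0,1]$. Applying Cauchy--Schwarz to $|g-h|=|\sqrt g-\sqrt h|\,(\sqrt g+\sqrt h)$, we get
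\[
\Big(\frac12\int|g-h|\Big)^2\le1-\rho^2\le\sum_i\Big(1-\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)=\sum_i\frac{(1-\sqrt{\lambda_i})^2}{1+\lambda_i}\le\sum_i(1-\lambda_i)^2=|\Sigma-I|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

Let $H:=\{1,\dots,\lfloor n/2\rfloor\}$, and let $\cS$ be the family of the $N$ subsets of $\{1,\dots,n\}$ of size $d$ that meet $H$ in exactly one element. With $x_S:=\prod_{i\in S}x_i$ and independent standard Gaussians $\bm g_S$, define
\[
\bm p(x):=\frac1{\sqrt N}\sum_{S\in\cS}\bm g_S\,x_S\qquad\text{and}\qquad\bm f:=\mathbf 1\{\bm p\ge0\}.
\]
For $b\in\{-1,1\}$, let $b\star x$ denote $x$ with its coordinates in $H$ multiplied by $b$. Then $\bm p(b\star x)=b\,\bm p(x)$. Almost surely $\bm p$ has no zero on the cube. In that case $x\mapsto\sign(\bm p(x))\star x$ maps the cube two-to-one onto $\bm f^{-1}(1)$. Hence $\vol(\bm f)=1/2$, and this map sends $\cU$ to $\cU|_{\bm f}$.

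Let $\cD_1$ be the law of $T$ independent samples from $\cU$. Let $\cD_2$ be the law obtained by drawing $\bm f$ once and then taking $T$ independent samples from $\cU|_{\bm f}$. The assumed algorithm shows that $\dtv(\cD_1,\cD_2)\ge1/3$.

Draw $\bm u^{(1)},\dots,\bm u^{(T)}\sim\cU$ independently of each other and of $\bm p$, and consider the sequence
\[
\big(\sign(\bm\gamma_i)\star\bm u^{(i)}\big)_{i=1}^T .
\]
If $\bm\gamma\sim\mathcal N(0,I)$ is independent of the points, this sequence has law $\cD_1$. If instead $\bm\gamma_i=\bm p(\bm u^{(i)})$, it has law $\cD_2$. In the latter case, conditioned on the points, $\bm\gamma$ is a centered Gaussian with covariances
\[
\bm\Sigma_{ij}=\frac1N\sum_{S\in\cS}\bm u^{(i)}_S\bm u^{(j)}_S .
\]
Here $\bm\Sigma_{ii}=1$, and for $i\ne j$ the orthonormality of the monomials gives $\E[\bm\Sigma_{ij}^2]=1/N$. The points have the same law in both cases, and applying a fixed map cannot increase variation distance. Lemma~\ref{lem:gauss} therefore yields
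\[
\frac13\le\dtv(\cD_1,\cD_2)\le\E\big[\,|\bm\Sigma-I|\,\big]\le\E\big[\,|\bm\Sigma-I|^2\,\big]^{1/2}=\sqrt{\frac{T(T-1)}N}\le\frac T{\sqrt N},
\]
which is the claimed bound. \qed

\end{document}
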